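\documentclass[12pt]{iopart}
\newcommand{\erf}{\mathop{\mathrm{erf}}\nolimits}
\newcommand{\erfc}{\mathop{\mathrm{erfc}}\nolimits}
\begin{document}
\title{Optimum Monte Carlo Simulations: The Exact Results from a Free Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the formulas of Talbot, Tarjus and Viot for
Metropolis sampling of a $D$-dimensional harmonic oscillator. A trial move is
accepted exactly when it is shorter than a random free path, and this free path
is distributed as twice the absolute value of one coordinate of the particle.
The proof compares two uniform distributions and needs neither an integration
over positions nor a separation of cases. The acceptance ratio and all moments
of the displacement follow in every dimension. We also prove the large-step
behavior of the lowest relaxation rates.
\end{abstract}

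\section{Introduction}

The efficiency of a Metropolis simulation~\cite{M53} depends on the largest
allowed trial displacement $\delta$. Short moves achieve little, and long ones
are seldom accepted. Bouzida, Kumar and Swendsen~\cite{BKS92} measured this
trade-off for the potential $V({\bf r})=kr^2/2$. They drew the trial move
${\bf h}$ either uniformly in the ball of radius $\delta$ (volume sampling) or
with a uniform length and a random direction (radius sampling). In the second
case their data did not depend on the dimension $D$.

Talbot, Tarjus and Viot (TTV)~\cite{TTV03} explained these observations by an
exact solution. To state it, we measure all lengths in units of
$\sqrt{2/\beta k}$, where $\beta$ is the inverse temperature. The equilibrium
density is then $P_{eq}({\bf r})=\pi^{-D/2}e^{-r^2}$, and $\delta$ becomes
$\xi=\sqrt{\beta k/2}\,\delta$. The trial length $\ell=|{\bf h}|$ has density
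$s\ell^{s-1}/\xi^s$ on $(0,\xi)$, with $s=D$ for volume sampling and $s=1$ for
radius sampling. Let $\chi$ be $1$ if the move is accepted and $0$ otherwise.
The main result of TTV is that, at equilibrium and for any bounded measurable
function $\varphi$ on $(0,\xi)$,
\begin{equation}\label{eq:main}
\langle\chi\,\varphi(\ell)\rangle=\frac{s}{\xi^s}\int_0^\xi d\ell\,
\ell^{s-1}\varphi(\ell)\erfc(\ell/2),
\end{equation}
where $\erfc=1-\erf$. They express it through the generating function
$Z(\mu)=\langle\chi e^{-\mu\ell}\rangle$. From $Z$ they extract the acceptance
ratio $P_{acc}=\langle\chi\rangle$ and the moments
$\langle|\Delta r|^n\rangle=\langle\chi\ell^n\rangle$ of the actual
displacement.

The derivation of TTV uses hyperspherical coordinates and is written out for odd
$D$. Shorter ones are known. Sherlock and Roberts~\cite[Theorem 1]{SR09} treat
all spherically symmetric unimodal densities, by sorting the moves into regions
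and using reversibility. For the oscillator one can instead apply the formula
for $\langle\min(1,e^A)\rangle$ with $A$ Gaussian~\cite{RGG97,SG21}. The
shortest argument we know is that of Fill and Janson~\cite[Theorem 4.2]{FJ26}.
In one dimension, they write the acceptance probability as the overlap of
$P_{eq}$ with its translate and evaluate
$\int dx\,P_{eq}(\max(|x|,|x-\ell|))$. Each of these proofs fixes the move and
integrates the Metropolis factor over the position, so that uphill and downhill
moves give separate pieces.

Here we keep the random number of the Metropolis test as a variable, and that
integral does not arise. It is replaced by the following fact: if $x$ is uniform
on $(-a,a)$, then $a-x$ and $2|x|$ are both uniform on $(0,2a)$. The argument
of~\cite{FJ26} is itself only a few lines long; what we gain over it is the
removal of the overlap integral and its two cases. The auxiliary variable we use
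is the standard one of slice sampling~\cite{ES88,N03}. The resulting mixture of
uniform laws is Khinchine's representation of a unimodal density~\cite{DJ88},
which is used in~\cite{FJ26} to prove a moment inequality. Converting the random
number into a distance is familiar from rejection-free algorithms~\cite{PW12}.
Our contribution is to identify the law of this distance and to derive
Eq.~(\ref{eq:main}) from it. No result of the works cited is assumed below.

\section{One dimension}\label{sec:one}

Orient the axis along the trial move. The position $x$ then has density
$e^{-x^2}/\sqrt\pi$, independently of the move, and the trial position is
$x+\ell$. The Metropolis test draws an independent number $U$, uniform on
$(0,1)$, and accepts if $U<e^{x^2-(x+\ell)^2}$, that is, if
\begin{equation}\label{eq:test}
(x+\ell)^2<E,\qquad\mbox{where}\quad E=x^2-\ln U .
\end{equation}
The particle thus lies between two walls at $\pm a$, with $a=\sqrt E$, and the
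move is accepted exactly when $\ell$ is less than the \emph{free path}
$\Lambda=a-x$.

Since $-\ln U$ is exponentially distributed, the joint density of $x$ and $E$ on
the region $x^2<E$ is
\begin{equation}\label{eq:joint}
\frac{1}{\sqrt\pi}\,e^{-x^2}e^{-(E-x^2)}=\frac{1}{\sqrt\pi}\,e^{-E}.
\end{equation}
It does not depend on $x$, so for given $E$ the position is uniform on $(-a,a)$.
Then $a-x$ and $2|x|$ are both uniform on $(0,2a)$. As this holds for every $E$,
\begin{equation}\label{eq:law}
\Lambda\ \mbox{has the same distribution as}\ 2|x| .
\end{equation}
A move of length $\ell$ is therefore accepted with probability
$\mathrm{Prob}(2|x|>\ell)=\erfc(\ell/2)$. Averaging over $\ell$ proves
Eq.~(\ref{eq:main}) in one dimension.

\section{$D$ dimensions}\label{sec:D}

Let $x$ now be the component of ${\bf r}$ along ${\bf h}$. Whatever ${\bf h}$
is, $x$ has density $e^{-x^2}/\sqrt\pi$, and
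$|{\bf r}+{\bf h}|^2-r^2=(x+\ell)^2-x^2$. The test is therefore again
Eq.~(\ref{eq:test}). This completes the proof of Eq.~(\ref{eq:main}) for every
$D$, even or odd.

The free path also gives the closed forms, with no differential equation to
solve and no error function to integrate. The accepted lengths are those below
$\min(\xi,\Lambda)$, so averaging over $\ell$ first gives
\begin{equation}\label{eq:min}
\langle\chi\ell^n\rangle=\frac{s}{(n+s)\,\xi^s}
\left\langle\min(\xi,\Lambda)^{n+s}\right\rangle,\qquad n\geq0 .
\end{equation}
By Eq.~(\ref{eq:law}), $\Lambda$ has density $e^{-\Lambda^2/4}/\sqrt\pi$ on
$(0,\infty)$. With $z=\xi^2/4$ and the incomplete gamma function
$\gamma(p,z)=\int_0^zdt\,t^{p-1}e^{-t}$, Eq.~(\ref{eq:min}) reads
\begin{equation}\label{eq:mom}
\langle\chi\ell^n\rangle=\frac{s}{n+s}\left[\xi^n\erfc(\xi/2)
+\frac{2^{n+s}}{\sqrt\pi\,\xi^s}\,\gamma\left(\frac{n+s+1}{2},z\right)\right].
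\end{equation}

\subsection{Uniform volume sampling}

Setting $s=D$ and $n=0,1,2$ in Eq.~(\ref{eq:mom}) gives the acceptance ratio and
the mean absolute and mean squared displacements. For $D=3$, for example,
\begin{eqnarray}
\fl P_{acc}=\erfc(\xi/2)+\frac{8}{\sqrt\pi\,\xi^3}\left(1-(1+z)e^{-z}\right),\\
\fl \langle|\Delta r|^2\rangle=\frac35\left[\xi^2\erfc(\xi/2)
+\frac{64}{\sqrt\pi\,\xi^3}\left(1-\left(1+z+\frac{z^2}{2}\right)e^{-z}\right)\right].
\end{eqnarray}
These agree with~\cite{TTV03}, except that the preprint has $\xi^2$ in place of
$\xi^3$ in the second formula.

\subsection{Uniform radius sampling}

Now $s=1$, and $D$ appears nowhere on the right of Eq.~(\ref{eq:main}). The
acceptance ratio and the whole distribution of $|\Delta r|$ are thus those of
the one-dimensional problem. For every $D$, Eq.~(\ref{eq:mom}) gives
\begin{eqnarray}
P_{acc}=\erfc(\xi/2)+\frac{2}{\sqrt\pi\,\xi}\left(1-e^{-z}\right),\\
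\langle|\Delta r|\rangle=\frac{\xi}{2}\erfc(\xi/2)+\frac{\erf(\xi/2)}{\xi}
-\frac{e^{-z}}{\sqrt\pi},\\
\langle|\Delta r|^2\rangle=\frac13\left[\xi^2\erfc(\xi/2)
+\frac{8}{\sqrt\pi\,\xi}\left(1-(1+z)e^{-z}\right)\right].
\end{eqnarray}
The last two are the functions whose maxima TTV locate at $P_{acc}\simeq0.56$
and $0.42$, respectively. Averaging over $\ell$ first, as before, shows that the
generating function is
$Z_1(\mu)=\langle1-e^{-\mu\min(\xi,\Lambda)}\rangle/(\mu\xi)$, or
\begin{equation}
\fl Z_1(\mu)=\frac{1}{\mu\xi}\left[1-e^{-\mu\xi}\erfc(\xi/2)
-e^{\mu^2}\left(\erf(\xi/2+\mu)-\erf(\mu)\right)\right].
\end{equation}
The generating function for volume sampling is
$Z_D=D(-\xi)^{1-D}\partial_\mu^{D-1}Z_1$, because each derivative brings down a
factor $-\ell$ in Eq.~(\ref{eq:main}).

\section{Dynamic behavior}

This section and the appendix are not needed for the results above. Besides
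variational and numerical estimates, which we do not revisit, TTV found by a
formal expansion of the eigenfunctions that the relaxation rates in one
dimension behave as $\sqrt\pi/(2\xi)+O(e^{-\xi^2})$ for large $\xi$. We prove
this without any assumption on the eigenfunctions.

Put $w(x)=e^{-x^2}$. The relaxation is governed by the bounded self-adjoint
operator
\begin{equation}
(Lf)(x)=\frac{1}{2\xi}\int_{x-\xi}^{x+\xi}dy\,
\min\left(1,\frac{w(y)}{w(x)}\right)(f(x)-f(y))
\end{equation}
on $L^2(P_{eq})$. Its spectrum includes a continuum~\cite{CMST22}, so the rates
must be specified with some care. For $n\geq1$, let $\lambda_n$ be the infimum,
over $n$-dimensional spaces of real functions with zero mean, of the largest
value of $\lambda[f]=\langle fLf\rangle/\langle f^2\rangle$ in the space. These
Rayleigh--Ritz levels list the eigenvalues below the essential spectrum, and
equal its lower edge once those run out. In particular $\lambda_1$ is the
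spectral gap.

For a nonzero $f$ of zero mean, consider the measure
$d\nu=w(x)w(y)(f(x)-f(y))^2dx\,dy$, whose total mass is
$N=2\pi\langle f^2\rangle$. Symmetrizing in $x$ and $y$, and using
$\min(w(x),w(y))=w(x)w(y)e^{\min(x^2,y^2)}$, we find
\begin{equation}\label{eq:ray}
\lambda[f]=\frac{\sqrt\pi}{2\xi}\,\frac{Q}{N},\qquad
Q=\int_{|x-y|\leq\xi}e^{\min(x^2,y^2)}\,d\nu .
\end{equation}
If $f$ vanishes outside $[-\epsilon,\epsilon]$, then $\nu$ is carried by pairs
with $\min(x^2,y^2)\leq\epsilon^2$, so $Q\leq e^{\epsilon^2}N$. Such functions
form an infinite-dimensional space for every $\epsilon>0$, and hence
$\lambda_n\leq\sqrt\pi/(2\xi)$. This is the limitation by rejections discussed
in~\cite{CMST22}.

Without the restriction $|x-y|\leq\xi$ we would have $Q\geq N$, as for the
independence sampler~\cite{L96}. The appendix shows that the restriction costs
very little: with $C=4\sqrt\pi\,e^6$, there is a $\xi_0$ such that
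$Q\geq(1-Ce^{-\xi^2})N$ for all $f$ and all $\xi\geq\xi_0$. Therefore
\begin{equation}\label{eq:rates}
\frac{\sqrt\pi}{2\xi}\left(1-Ce^{-\xi^2}\right)\leq\lambda_n\leq
\frac{\sqrt\pi}{2\xi}\qquad(n\geq1,\ \xi\geq\xi_0).
\end{equation}

\section{Conclusion}

All the exact static results of TTV follow from Eq.~(\ref{eq:law}), which says
that the free path is distributed as $2|x|$. The same reasoning applies to any
potential that is a nondecreasing function of $r$ with integrable Boltzmann
weight. Given $E=\beta V({\bf r})-\ln U$, the position is uniform in a centered
ball. Given also its components orthogonal to ${\bf h}$, the coordinate $x$ is
uniform on a symmetric interval, and Eq.~(\ref{eq:law}) follows as before. This
recovers the general formulas of~\cite[Theorem 1]{SR09}
and~\cite[Theorem 4.2]{FJ26}. The collapse of the data for the harmonic well
comes from one further fact: the distribution of a single coordinate does not
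depend on $D$.

\appendix
\section{Lower bound on the relaxation rates for large $\xi$}

Take $\xi\geq8$ and write $Q=N+S-F$, where
\begin{equation}
S=\int_{|x-y|\leq\xi}\left(e^{\min(x^2,y^2)}-1\right)d\nu,\qquad
F=\int_{|x-y|>\xi}d\nu .
\end{equation}
We must show that $F\leq S+Ce^{-\xi^2}N$ for large $\xi$. Let
$g=f-\int_1^2dy\,f(y)$. Let $G_0$, $G_1$ and $G_2$ be the integrals of $wg^2$
over $|x|<1/\xi$, over $1/\xi\leq|x|\leq\xi/2$ and over $|x|>\xi/2$,
respectively. All three are finite.

By the Cauchy--Schwarz inequality and the bound $w\geq e^{-4}$ on $[1,2]$,
\begin{equation}
w(x)g(x)^2\leq e^4\int_1^2dy\,w(x)w(y)(f(x)-f(y))^2 .
\end{equation}
For $x$ in the middle region and $1\leq y\leq2$, we have $|x-y|\leq\xi$ and
$e^{\min(x^2,y^2)}-1\geq\xi^{-2}$. Integration over $x$ thus gives
\begin{equation}\label{eq:G01}
G_0\leq e^4N,\qquad G_1\leq e^4\xi^2S .
\end{equation}

For $|x|>\xi/2$, let $y$ be the point reached by moving $x$ a distance
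$u\in[\xi/8,\xi/4]$ towards the origin. Then $|y|\geq\xi/4\geq2$ and
$x^2-y^2\geq\xi^2/16$, so
\begin{equation}
w(x)g(x)^2\leq2w(x)(f(x)-f(y))^2+2e^{-\xi^2/16}w(y)g(y)^2 .
\end{equation}
In $S$, the term $(f(x)-f(y))^2$ has weight $w(x)(1-w(y))\geq w(x)/2$.
Integrating over $|x|>\xi/2$ and averaging over $u$, we obtain
$G_2\leq32S/\xi+2e^{-\xi^2/16}(G_1+G_2)$. Since $2e^{-\xi^2/16}<1/2$, this and
Eq.~(\ref{eq:G01}) give
\begin{equation}\label{eq:G2}
G_2\leq\left(\frac{64}{\xi}+4e^4\xi^2e^{-\xi^2/16}\right)S .
\end{equation}

Finally, the integral of $w(y)$ over $|y-x|>\xi$ never exceeds $\sqrt\pi$. For
$|x|\leq\xi$ it is at most
$\sqrt\pi\erfc(\xi-|x|)\leq\sqrt\pi\,e^{-(\xi-|x|)^2}$. Together with
$(f(x)-f(y))^2\leq2g(x)^2+2g(y)^2$, this yields
\begin{equation}
F\leq4\sqrt\pi\left(e^{2-\xi^2}G_0+e^{-\xi^2/4}G_1+G_2\right).
\end{equation}
By Eq.~(\ref{eq:G01}), the first term contributes at most $Ce^{-\xi^2}N$. By
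Eqs.~(\ref{eq:G01}) and~(\ref{eq:G2}), the other two contribute at most $S$
times a factor that depends only on $\xi$ and tends to zero as $\xi\to\infty$.
Choosing $\xi_0\geq8$ so that this factor is at most $1$ for $\xi\geq\xi_0$
completes the proof of Eq.~(\ref{eq:rates}).

\section*{References}
\begin{thebibliography}{99}
\bibitem{M53} Metropolis N, Rosenbluth A W, Rosenbluth M N, Teller A H and
Teller E 1953 {\it J. Chem. Phys.} {\bf 21} 1087
\bibitem{BKS92} Bouzida D, Kumar S and Swendsen R H 1992 {\it Phys. Rev. A}
{\bf 45} 8894
\bibitem{TTV03} Talbot J, Tarjus G and Viot P 2003 Optimum Monte Carlo
simulations: some exact results, arXiv:cond-mat/0302366
\bibitem{SR09} Sherlock C and Roberts G 2009 {\it Bernoulli} {\bf 15} 774
\bibitem{RGG97} Roberts G O, Gelman A and Gilks W R 1997
{\it Ann. Appl. Probab.} {\bf 7} 110
\bibitem{SG21} Schmon S M and Gagnon P 2021 Optimal scaling of random-walk
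Metropolis algorithms using Bayesian large-sample asymptotics, arXiv:2104.06384
\bibitem{FJ26} Fill J A and Janson S 2026 Positive autocorrelation at unit lag
for stationary random walk Metropolis--Hastings in ${\bf R}^d$,
arXiv:2601.19323
\bibitem{ES88} Edwards R G and Sokal A D 1988 {\it Phys. Rev. D} {\bf 38} 2009
\bibitem{N03} Neal R M 2003 {\it Ann. Statist.} {\bf 31} 705
\bibitem{DJ88} Dharmadhikari S and Joag-Dev K 1988 {\it Unimodality, Convexity,
and Applications} (Boston: Academic Press)
\bibitem{PW12} Peters E A J F and de With G 2012 {\it Phys. Rev. E} {\bf 85}
026703
\bibitem{CMST22} Chepelianskii A D, Majumdar S N, Schawe H and Trizac E 2022
Metropolis Monte Carlo sampling: convergence, localization transition and
optimality, arXiv:2207.10488
\bibitem{L96} Liu J S 1996 {\it Stat. Comput.} {\bf 6} 113
\end{thebibliography}
\end{document}
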